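# Computational Limits of Denoising with Permuted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multivariate linear model with an unknown permutation of the rows, least squares denoises consistently once the number of responses is superlogarithmic in the sample size. We prove that no efficient estimator shares this guarantee. The assumption is that either learning parity with noise or continuous learning with errors requires circuits of size $2^{k^\alpha}$ in dimension $k$, for some $\alpha>1/2$. In a range of dimensions where the minimax risk vanishes, every polynomial time estimator then has worst-case risk at least $(1-o(1))\sigma^2$, the risk of returning the raw observations. If continuous learning with errors is exponentially hard, every such estimator misses the minimax rate by a polynomial factor. The estimator may output any matrix, and the permutation need only move a vanishing fraction of the rows.

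## 1 Introduction

Suppose that $n$ covariate vectors in $\mathbb R^d$ generate $n$ responses in $\mathbb R^m$, and that the correspondence between them is lost. In matrix form, we observe the design $A$ together with

$$Y=\Pi^*AX^*+W. \tag{1}$$

The permutation matrix $\Pi^*$ and the matrix $X^*\in\mathbb R^{d\times m}$ are unknown, and $W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. An estimator maps $(Y,A)$ to an arbitrary $n\times m$ matrix $\widehat Y$. We measure it by

$$\mathcal R_{n_0}(\widehat Y)=\sup_{A,\Pi^*,X^*}\ \frac1{nm}\,\mathbb E\,\|\widehat Y-\Pi^*AX^*\|_F^2 ,$$

where $A$ has integer entries and $\Pi^*$ moves at most $n_0$ rows. The unrestricted problem is $n_0=n$. Least squares over the allowed pairs $(\Pi,X)$ satisfies

$$\mathcal R_{n_0}(\widehat Y_{\sf LS})\le c\,\sigma^2\Big(\frac dn+\frac{n_0\log n}{nm}\Big). \tag{2}$$

For $n_0=n$, this is the rate obtained by Pananjady, Wainwright and Courtade [PWC17]; we recall the standard argument in Section 3.4. When $d=o(n)$, it gives consistency in two familiar situations.

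**Example 1 (Many responses).** Each anonymous sensor or image keypoint reports $m\gg\log n$ measurements. The risk vanishes although the permutation is arbitrary.

**Example 2 (Few mismatches).** A record linkage procedure mismatches $n_0\ll n/\log n$ rows, as in [SB19]. The risk vanishes even for $m=1$.

Least squares is NP-hard to compute [PWC18, HSS17]. The efficient alternative in [PWC17] is singular value thresholding, with error of order $\sigma^2\min\{d,m\}(1/n+1/m)$. It ignores $A$, and for $m\le d$ this rate is no better than that of $\widehat Y=Y$. The authors suggested that better efficient estimators probably exist which make use of $A$. We ask whether the consistency promised by (2) can be achieved in polynomial time.

NP-hardness does not settle this question, because a denoiser need not find a permutation. There are also general obstacles to basing such "improper" lower bounds on NP-hardness [ABX08]. In sparse regression, the same distinction separates [ZWJ14, GVV24] from [BDT24].

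For model (1), the closest published lower bound we know is due to Li [Li25]. It shows that polynomials of degree $o((d/m)^{1/4})$ cannot detect the dependence of $Y$ on a Gaussian design, and it leaves open whether reductions from lattice problems exist. Recent algorithms for Gaussian designs appear in [NSX26, GWX26]. We work with arbitrary fixed designs, as [PWC17] does.

### 1.1 Our contributions

First, we show under standard cryptographic assumptions that efficient estimators cannot beat the raw observations in either example, over an explicit range of dimensions. This determines the polynomial time minimax risk in that range, including its constant. Second, we prove an embedding theorem that explains why. After a few fixed rows are appended, any matrix is extremely close to a signal of the form $\Pi AX$, for a design $A$ that reveals nothing about it to an efficient observer.

Two ingredients are borrowed. Proving hardness of learning by encrypting the labels goes back to Kearns and Valiant [KV94]. Replacing a periodic function by a polynomial that is correct on a window, and then linearizing, is the method of [Dan16, AW17, DKMR22, Tie23]. That method leaves rare and very large errors, for which model (1) has no room. The new step is a construction that turns these errors into a permutation of the rows.

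**Notation.** Logarithms are to base 2, and $\|\cdot\|_\infty$ is the largest absolute entry. Lists of rows are multisets, and $\uplus$ is their union. The constants $c,c'$ may change from line to line. All constants depend at most on the noise rate $\tau$ below. The noise level $\sigma$ is a known constant, normalized to 1 in the proofs.

## 2 Main results

We state the assumptions, then the lower bounds, then the embedding theorem behind them.

### 2.1 Computational assumptions

Each of the following problems has a secret $s$, drawn once, and i.i.d. samples $(a,b)$ with $b\in[0,1)$.

* **Learning parity with noise (LPN).** Both $s$ and $a$ are uniform on $\{0,1\}^k$. A *planted* sample has $b=\frac12(\langle a,s\rangle+e)\bmod 1$, where $e\sim\mathrm{Ber}(\tau)$ for a fixed rational $\tau\in(0,\frac12)$. A *null* sample has $b$ uniform on $\{0,\frac12\}$ and independent of $a$.
* **Continuous learning with errors (CLWE).** The secret is uniform on the sphere of radius $2\sqrt k$ in $\mathbb R^k$, and $a\sim\mathcal N(0,I_k/(2\pi))$. A *planted* sample has $b=\langle a,s\rangle+e\bmod1$, where $e\sim\mathcal N(0,1/(2\pi k^2))$. A *null* sample has $b$ uniform on $[0,1)$ and independent of $a$.

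A problem is *$S$-hard* if no randomized Boolean circuit of size $S$, reading digits of the samples, distinguishes planted from null samples with advantage $1/S$.

The best algorithm we know for LPN takes time $2^{O(k/\log k)}$ [BKW03], and hardness beyond $2^{\sqrt k}$ is an established assumption [YZ16]. CLWE with these parameters has a quantum reduction from worst-case lattice problems [BRST21], and we know of no $2^{o(k)}$ algorithm for it.

An estimator has *cost $t$* if, for every fixed $Y$, the map $A\mapsto\widehat Y(Y,A)$ is computed by a randomized circuit of size $t$. We require this only when the entries of $A$ and $Y$ are at most $2^n$ in absolute value. A polynomial time algorithm, reading $Y$ to any precision it chooses, has cost $n^{O(1)}$.

### 2.2 Lower bounds for polynomial time estimators

Fix sufficiently large constants $k_0,C_0,C_1$. We consider integers $k\ge k_0$ and $\ell$ satisfying

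$$(\log k)^4\le\ell\le k/2,\qquad (k/\ell)^{C_0\sqrt{k\ell}}\le d\le n\le2^k, \tag{3}$$

and we write $M=2^\ell$. These conditions imply $n\ge M^{C_0}$.

**Theorem 1.** *Suppose that (3) holds, that $m\le n$, and that either LPN or CLWE is $(tn)^{C_1}$-hard in dimension $k$. Then every estimator of cost $t$ satisfies*

$$\mathcal R_n(\widehat Y)\ \ge\ \mathcal R_{n/M}(\widehat Y)\ \ge\ \sigma^2\Big(1-\frac1M\Big)\min\Big\{1,\frac Mm\Big\}.$$

Statistically, the permutation costs $\log n/m$. For an efficient estimator it costs at least about $\min\{1,M/m\}$, and $M$ can be far larger than any power of $\log n$.

**Corollary 1.** *Suppose that, for some $\alpha\in(\frac12,1)$, either LPN or CLWE is $2^{k^\alpha}$-hard for all large $k$. For each $\beta\in(0,2-1/\alpha)$, there is $\gamma<1$ such that every polynomial time estimator has $\mathcal R_{n_0}(\widehat Y)\ge(1-o(1))\sigma^2$ whenever*

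$$m\le2^{(\log n)^\beta},\qquad 2^{(\log n)^\gamma}\le d\le n,\qquad n_0\ge n\,2^{-(\log n)^\beta}.$$

The constant is sharp, since $\widehat Y=Y$ has risk $\sigma^2$. The range includes instances of both examples. With $d\asymp\sqrt n$ and $m\asymp2^{(\log n)^\beta}$, least squares has risk $O(\sigma^2\log n/m)$ for arbitrary permutations. With $d\asymp\sqrt n$, $m=1$ and $n_0\asymp n/\log^2n$, it has risk $O(\sigma^2/\log n)$.

A stronger assumption makes the gap polynomial.

**Corollary 2.** *Suppose that, for some $\delta>0$, CLWE is $2^{\delta k}$-hard for all large $k$. For every polynomial time estimator and every $\gamma\in(0,1)$, there is $\varepsilon>0$ such that $\mathcal R_{n_0}(\widehat Y)\ge(1-o(1))\sigma^2$ whenever $m\le n^\varepsilon$, $n^\gamma\le d\le n$ and $n_0\ge n^{1-\varepsilon}$.*

By comparison with (2), no polynomial time estimator is then within a factor $n^{o(1)}$ of the minimax risk in all dimensions. All these lower bounds also hold in the outlier model of [PWC17], which contains model (1).

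### 2.3 Embedding an arbitrary signal

**Theorem 2.** *Fix either of the two problems. Suppose that (3) holds and $m\le M$, and let $N=n-\lceil2n/M^2\rceil$. There exist a fixed matrix $P\in\mathbb R^{(n-N)\times m}$ with $\|P\|_\infty\le2^{4M^2}$, a random design $A_0$, and for each $H\in[-n,n]^{N\times m}$ a random design $A(H)$, with the following properties. The designs lie in $\mathbb Z^{n\times d}$ and have entries at most $2^{2M}$ in absolute value.*

*(a) With probability at least $1-1/M$, there exist $X$ and a permutation $\Pi$ moving at most $n/M$ rows such that*

$$\left\|\,\Pi A(H)X-\begin{bmatrix}H\\P\end{bmatrix}\right\|_\infty\le n^{-3}.$$

*(b) If a circuit of size $t$, which may depend on $H$, distinguishes $A(H)$ from $A_0$ with advantage $1/n$, then the problem is not $(t+n^c)$-hard.*

Each row of $A(H)$ consists of polynomial features of an encryption of a row of $H$, and multiplication by $X$ decrypts. Such linear decryption must sometimes fail, since otherwise ordinary regression would break the encryption. A damaged row still appears in $Y$. Its undamaged coordinates would identify the ciphertext that failed, and a reduction that does not know the secret cannot simulate this information.

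We therefore add a second encryption, which is activated only in damaged rows and erases their content. An erased row takes one of few possible values, and the fixed matrix $P$ holds enough copies of each. The rows lost to erasure and the unused copies form a much shorter list, which we encrypt again under fresh secrets.

## 3 Proofs

We first deduce Theorem 1 from Theorem 2. Throughout, $M$ is large because $k\ge k_0$.

### 3.1 Proof of Theorem 1

Let $m_0=\min\{m,M\}$. Suppose, for a contradiction, that

$$\mathbb E\|\widehat Y-\Pi^*AX^*\|_F^2\le(1-1/M)\,nm_0 \tag{4}$$

whenever $\Pi^*$ moves at most $n/M$ rows. We apply Theorem 2 with $m_0$ columns.

Draw $H\in\mathbb R^{N\times m_0}$ with i.i.d. $\mathcal N(0,M^2)$ entries. Form $\Theta$ by stacking $H$ on $P$ and appending $m-m_0$ zero columns, and set $Y=\Theta+W$. Let $\mathcal E$ be the event that $\|H\|_\infty,\|W\|_\infty\le n$. It has probability at least $1-n^{-2}$. Define

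$$\mathcal L(A)=\frac{\|\widehat Y(Y,A)-\Theta\|_F^2}{nm_0}.$$

For each $(H,W)\in\mathcal E$, there is a circuit of size $(tn)^c$ with input $A$ that accepts if $\mathcal L\le1-\frac1{3M}$ and rejects if $\mathcal L>1-\frac1{4M}$. It runs the estimator and compares the output with a stored rounding of $\Theta$. Outside $\mathcal E$, we use the circuit that always rejects.

**Input $A(H)$.** With probability at least $3/4$, we have $\|H\|_\infty\le n$ and the conclusion of Theorem 2(a) holds. In that case some signal $Y^*$ covered by (4) satisfies $\|Y^*-\Theta\|_F\le n^{-2}$. The noise $W$ is independent of $(H,A(H))$. Given this pair, the law of $Y$ is therefore within total variation $n^{-2}$ of the law of $Y^*+W$.

Under the latter law, (4) and Markov's inequality give $\|\widehat Y-Y^*\|_F^2\le(1-\frac1{2M})nm_0$ with probability at least $\frac1{2M}$. This event implies $\mathcal L\le1-\frac1{3M}$. Hence the acceptance probability is at least

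$$\frac34\Big(\frac1{2M}-n^{-2}\Big)-n^{-2}\ \ge\ \frac1{4M}.$$

**Input $A_0$.** This design is independent of $(H,W)$. Given $Y$, $A_0$ and the estimator's randomness, the entries of $H$ are independent Gaussians of variance $M^2/(1+M^2)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So the acceptance probability is at most

$$\Pr\Big\{\tfrac{M^2}{1+M^2}\chi^2_{Nm_0}\le\big(1-\tfrac1{4M}\big)nm_0\Big\}\le\Pr\Big\{\chi^2_{Nm_0}\le\big(1-\tfrac1{5M}\big)Nm_0\Big\}\le\frac{50M^2}N\le\frac1{8M}.$$

Here we used $n/N\le1+4/M^2$, Chebyshev's inequality, and $n\ge M^{C_0}$.

By averaging, some fixed $(H,W)\in\mathcal E$ gives a circuit with advantage at least $\frac1{8M}\ge\frac1n$. Theorem 2(b) now contradicts the assumed hardness. ∎

### 3.2 Proofs of Corollaries 1 and 2

For Corollary 1, choose $\kappa\in(1/\alpha,2-\beta)$ and $\gamma\in(\frac{\kappa+\beta}2,1)$. Set $k=\lceil(\log n)^\kappa\rceil$ and $\ell=\lceil(\log n)^\beta\rceil$. Since $\beta<1<\kappa$ and $\sqrt{k\ell}\log k=o((\log n)^\gamma)$, condition (3) holds for large $n$. Moreover $2^{k^\alpha}=n^{\omega(1)}$, so Theorem 1 applies.

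For Corollary 2, set $k=\lceil C\log n\rceil$, with $C\ge1$ large enough that $2^{\delta k}\ge(tn)^{C_1}$. Choose $\varepsilon\in(0,\frac14)$ with $C_0\sqrt{C\varepsilon}\log(C/\varepsilon)<\gamma$, and set $\ell=\lceil\varepsilon\log n\rceil$. Again (3) holds for large $n$, and Theorem 1 applies. ∎

### 3.3 Proof of Theorem 2

To *encrypt* a sign $\mu\in\{\pm1\}$ under a secret $s$, draw a fresh planted sample $(a,b)$, and add $\frac12$ to $b$ modulo 1 if $\mu=-1$. We call the result a ciphertext. The following lemma provides a linear decoder $f_s$, and a linear function $g_s$ that is exactly zero only when the decoder is under control.

**Lemma 1.** *There exist integers $\Lambda\le(k/\ell)^{c\sqrt{k\ell}}$ and $U\le k^{c\sqrt{k\ell}}$, a map $\phi$ from ciphertexts to $\mathbb Z^\Lambda\cap[-U,U]^\Lambda$ with first coordinate 1, and a set $\mathcal V\subset[-U,U]\times\{0,1,\dots,U\}$ of at most $M$ rational pairs, with the following property. For each secret $s$, there are linear functions $f_s,g_s$ of $\phi$ such that, for an encryption of either sign $\mu$:*

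1. *the pair $(f_s,g_s)$ always lies in $\mathcal V$;*
2. *$\Pr\{g_s\ne0\}\le M^{-20}$;*
3. *the variable $\bar f_s=f_s\,\mathbb I\{g_s=0\}$ satisfies $|\bar f_s|\le c$ and $|\mathbb E\bar f_s-\mu|\le\frac14$.*

*The set $\mathcal V$ can be listed in time $n^{O(1)}$. The maps $\phi,f_s,g_s$ can be evaluated in that time from $O(\log k)$ digits of each coordinate of $(s,a,b)$.*

We prove the lemma in Section 3.3.6. A ciphertext is *flagged* if $g_s\ne0$. Set

$$K=M^3,\qquad R=M^2,\qquad J=mKR\le M^6,\qquad\Gamma=4JU^2.$$

Since $\ell\ge(\log k)^4$, we have $k\le M$ and $U\le2^M$. It follows that $n\le2^M$ and $\Gamma\le2^{3M}$.

#### 3.3.1 Encrypting a real vector

A *layer* consists of $J$ slots indexed by $[m]\times[K]\times[R]$, each with its own independent secret. Given a bound $B$, let $w_i=\frac B2(3/4)^{i-1}$.

To encrypt $x\in[-B,B]^m$, treat each coordinate $j$ as follows. Start from $\rho_0=x_j$. At stage $i=1,\dots,K$, let $\mu_i$ be the sign of $\rho_{i-1}$, taking $+1$ at zero. Encrypt $\mu_i$ in each of the $R$ slots $(j,i,\cdot)$. Let $\widehat\mu_i$ be the average of the resulting values of $\bar f$, and put $\rho_i=\rho_{i-1}-w_i\widehat\mu_i$.

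Define the decrypted vector $F\in\mathbb R^m$ by

$$F_j=\sum_{i=1}^K\frac{w_i}R\sum_{\nu=1}^Rf_{(j,i,\nu)} .$$

It is linear in the concatenated features of the layer's ciphertexts, with coefficients depending only on $B$ and the secrets. Write $F=\bar F+E$, where $E$ collects the flagged terms. Since $\sum_iw_i\le2B$, we have $\|E\|_\infty\le2BU$.

Call the encryption *accurate* if $|\widehat\mu_i-\mu_i|\le\frac12$ at every stage of every coordinate. By Lemma 1 and Hoeffding's inequality, applied conditionally on the secrets and the earlier stages, accuracy fails with probability at most $2mKe^{-c'R}$.

In an accurate encryption, $|\rho_{i-1}|\le2w_i$ implies $|\rho_i|\le\frac32w_i=2w_{i+1}$. Since $|\rho_0|\le2w_1$ and $\rho_K=x_j-\bar F_j$, induction gives

$$\|\bar F-x\|_\infty\le B(3/4)^K. \tag{5}$$

#### 3.3.2 Erasing damaged rows

We encode a row $h\in[-B,B]^m$ with two layers. The first encrypts $h$ and decrypts to $F=\bar F+E$. Let $G$ be the sum of its $J$ values of $g$. Then $G\in\{0,\dots,JU\}$, and $G=0$ exactly when no slot of the first layer is flagged.

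The second layer encrypts

$$x'=\begin{cases}0&\text{if }G=0,\\-h/G&\text{if }G\ge1,\end{cases}$$

and decrypts to $F'=\bar F'+E'$.

Let $\psi,\psi'\in\mathbb Z^{J\Lambda}$ be the concatenated features of the two layers. The design row is $\psi\otimes\psi'$. The vector

$$F+GF' \tag{6}$$

is linear in this row, because $\psi'$ has a constant coordinate. Its coefficients depend only on $B$ and the $2J$ secrets.

The *pattern* $\omega$ of the row records which of its $2J$ slots are flagged, and the pair in $\mathcal V$ at each flagged slot. Given $B$, the pattern alone determines $E$, $G$ and $E'$. It therefore determines the vector

$$\xi(\omega)=E+GE',\qquad\|\xi(\omega)\|_\infty\le2BU(1+JU)\le\Gamma B.$$

We call the row *erased* if $G\ge1$. Its *nominal value* is $\xi(\omega)$ if it is erased, and $h$ otherwise.

If the row is not erased, (6) equals $\bar F$. If it is erased, then $h+Gx'=0$, so

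$$F+GF'=\xi(\omega)+(\bar F-h)+G(\bar F'-x').$$

By (5), whenever both encryptions are accurate,

$$\|F+GF'-\text{nominal value}\|_\infty\le\Gamma B(3/4)^K. \tag{7}$$

#### 3.3.3 Turning erasures into a permutation

The construction proceeds in rounds. Round $q$ receives a list $H_q$ of $N_q$ rows with entries bounded by $B_q=n\Gamma^{q-1}$. The first list $H_1$ is $H$ rounded to the nearest multiples of $n^{-3}$. The round draws $2J$ fresh secrets and uses them to encode every row of $H_q$ as above.

Define the *reserve* $P_q$ as follows. For each $r\ge1$ and each pattern $\omega$ with exactly $r$ flagged slots, include $\lfloor N_qM^{-10r}\rfloor$ copies of $\xi(\omega)$. There are at most $(2J|\mathcal V|)^r\le(2M^7)^r$ such patterns, so

$$N_{q+1}:=|P_q|\le N_q\sum_{r\ge1}(2M^{-3})^r\le N_q/M^2. \tag{8}$$

The reserve depends only on $N_q$ and $B_q$. In particular, it does not depend on $H$, the secrets or the ciphertexts.

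To form $H_{q+1}$, start from $P_q$. For each erased row, with input $h$ and pattern $\omega$, replace one unused copy of $\xi(\omega)$ by $h$. If no copy remains, skip the replacement and say that the round *overflows*. In either case, $H_{q+1}$ has $N_{q+1}$ rows bounded by $B_{q+1}$. If there is no overflow, then

$$\{\text{nominal values in round }q\}\uplus H_{q+1}=H_q\uplus P_q. \tag{9}$$

To bound the probability of overflow, let $Z_r$ count the rows with at least $r$ flagged slots. Given the secrets and all earlier ciphertexts, each ciphertext is flagged with probability at most $M^{-20}$. Hence

$$\mathbb EZ_r\le N_q(2JM^{-20})^r\le N_q(2M^{-14})^r.$$

Since $Z_r$ is an integer, overflow forces $Z_r>N_qM^{-10r}$ for some $r$. By Markov's inequality, this has probability at most $\sum_{r\ge1}(2M^{-4})^r\le4M^{-4}$.

#### 3.3.4 Proof of part (a)

Stop at the first round $L$ with $N_{L+1}=0$. By (8), we have $L\le\log n\le M$ and $\sum_{q\ge2}N_q\le2N/M^2\le n-N$.

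Let $P$ consist of $P_1,\dots,P_L$, completed by zero rows. Its entries are at most $n\Gamma^L\le2^{4M^2}$ in absolute value.

Let $A(H)$ be block diagonal, with the design rows of round $q$ in block $q$, completed by zero rows and columns. Its entries are at most $U^2\le2^{2M}$ in absolute value. The blocks fit, because for $C_0$ large enough

$$L(J\Lambda)^2\le M^{13}\Lambda^2\le d.$$

Let $X$ stack the coefficients of (6) for the $L$ rounds.

With probability at least $1-4M^{-3}-4nmKe^{-c'M^2}\ge1-1/M$, no round overflows and every encryption is accurate. On this event, (7) shows that every row of $A(H)X$ is within

$$n\Gamma^L(3/4)^K\le2^{4M^2}(3/4)^{M^3}\le\tfrac12n^{-3}$$

of its nominal value, where the added zero rows have nominal value zero. Summing (9) over the rounds and cancelling shows that the nominal values form exactly the multiset $H_1\uplus P$.

Every unerased row of the first round is already in its correct position. So a permutation moving at most $N_2+(n-N)\le n/M$ rows arranges the nominal values as $H_1$ stacked on $P$. Since $\|H_1-H\|_\infty\le\frac12n^{-3}$, part (a) follows. ∎

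#### 3.3.5 Proof of part (b)

Order all slots by round, then by layer, then by stage. There are at most $2JL\le2M^7$ of them. Each slot has one secret, and holds one ciphertext for each row of its round. The construction has the following property: *the signs encrypted in a slot are determined by $H$ and by the secrets and ciphertexts of strictly earlier slots.* The design itself is a function of the ciphertexts alone.

Let $A_j$ be the design obtained by generating the first $j$ slots as prescribed and filling all later slots with independent null samples. The law of $A_0$ does not depend on $H$, and the last of these designs is $A(H)$. So a circuit as in part (b) distinguishes $A_{j-1}$ from $A_j$, for some $j$, with advantage at least $1/(2nM^7)\ge2n^{-2}$.

Given challenge samples, proceed as follows.

1. Generate slots $1,\dots,j-1$ with secrets of our own, and compute the signs prescribed for slot $j$.
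2. Fill slot $j$ with at most $n$ challenge samples, shifting $b$ by $\frac12$ wherever the sign is $-1$.
3. Fill the later slots with null samples, form the design, and run the circuit.

Planted samples produce $A_j$. Null samples produce $A_{j-1}$, because their law is invariant under the shift and the signs are independent of the challenge.

This simulation takes time $n^{O(1)}$. All numbers in it are rationals with $n^{O(1)}$ bits. A reserve involves only patterns with $M^{10r}\le n$, and there are at most $n$ of these. Finally, the required digits of our own secrets and samples can be generated with total variation error at most $n^{-3}$. We obtain a circuit of size $t+n^c$ with advantage at least $n^{-2}$. ∎

#### 3.3.6 Proof of Lemma 1

Let $T=\lceil12\sqrt{k\ell}\rceil$ and $D=200T$, and define

$$v(\zeta)=\prod_{i=0}^T(\zeta^2-i^2).$$

At an integer $\zeta$, this polynomial vanishes if $|\zeta|\le T$ and is a positive integer otherwise. The number of monomials of degree at most $D$ in $k+1$ variables is

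$$\binom{k+1+D}D\le\Big(e\big(1+\tfrac{k+1}D\big)\Big)^D\le(k/\ell)^{4D}. \tag{10}$$

**Case 1: LPN.** Let $\phi$ list the monomials of degree at most $D$ in $(a,2b)$. Put $u=\lfloor\|s\|_1/2\rfloor$ and $\zeta=\langle a,s\rangle-u$. By the binomial theorem, the polynomial

$$Q(\zeta)=(-1)^T\sum_{i=0}^{2T}(-2)^i\binom{\zeta+T}i$$

equals $(-1)^\zeta$ at every integer with $|\zeta|\le T$. Set

$$g_s=v(\zeta),\qquad f_s=\frac{(-1)^u(1-4b)\,Q(\zeta)}{1-2\tau}.$$

Hoeffding's inequality gives $\Pr\{g_s\ne0\}\le2e^{-2T^2/k}\le M^{-20}$.

When $g_s=0$, we have $f_s=\mu(-1)^e/(1-2\tau)$, where $e$ is the noise bit. Since $e$ is independent of $a$, it follows that $\mathbb E\bar f_s=\mu\Pr\{g_s=0\}$.

The pair $(f_s,g_s)$ is a fixed function of the integer $\zeta\in[-k,k]$ and one sign. Let $\mathcal V$ be its range, which has at most $4k+2\le M$ elements.

**Case 2: CLWE.** Let $p=\lceil4\log k\rceil$. Truncating a real number $x$ toward zero to $p$ binary places gives

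$$\bar x=\sum_{j=0}^p2^{-j}x^{(j)},$$

where $x^{(0)}$ is an integer with $|x^{(0)}|\le|x|$, and $x^{(j)}\in\{0,\pm1\}$ for $j\ge1$. Each digit is an odd function of $x$. Apply this to $s$, $b$ and $a$, after first replacing by zero any coordinate of $a$ that exceeds $k$ in absolute value.

Let $\phi$ list the monomials of degree at most $D$ in each of the $p+2$ integer vectors $a^{(0)},\dots,a^{(p)}$ and $2^p(\bar a,\bar b)$.

On $[-5T,5T]$, the Taylor polynomial of $\cos(2\pi x)$ of degree $D$ has error at most $(32T)^{D+1}/(D+1)!\le2^{-D}$. Rounding its coefficients gives a rational polynomial $Q$ with error at most $1/k$ on this interval. Set

$$\zeta_{jj'}=\langle a^{(j)},s^{(j')}\rangle,\qquad g_s=\sum_{j,j'=0}^pv(\zeta_{jj'}),\qquad f_s=Q\big(\langle\bar a,\bar s\rangle-\bar b\big).$$

The coordinates of $a^{(j)}$ are independent and symmetric, and each is bounded in absolute value by 1 or by $|a_i|$. They are therefore sub-Gaussian with parameter 1. Since $\|s^{(j')}\|_2^2\le4k$, we get

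$$\Pr\{g_s\ne0\}\le2(p+1)^2e^{-T^2/(8k)}\le M^{-20}.$$

When $g_s=0$, we have $|\langle\bar a,\bar s\rangle|\le\sum_{j,j'}2^{-j-j'}T\le4T$. The argument of $Q$ then lies in $[-5T,5T]$, and so $|\bar f_s|\le2$.

With probability $1-o(1)$, no coordinate of $a$ was replaced. In that case the argument of $Q$ differs from $\langle a,s\rangle-b$ by at most $2^{-p}(\|a\|_1+\|s\|_1+1)=o(1)$. Since $\cos\big(2\pi(\langle a,s\rangle-b)\big)=\mu\cos(2\pi e)$, we conclude that $\mathbb E\bar f_s=\mu+o(1)$ as $k\to\infty$, uniformly in $s$.

The pair $(f_s,g_s)$ is a fixed function of $\bar b$ and of the $(p+1)^2$ integers $\zeta_{jj'}\in[-2k^2,2k^2]$. Let $\mathcal V$ be its range. It has $2^{O(\log^3k)}\le M$ elements.

In both cases, (10) gives the bound on $\Lambda$. The features and the elements of $\mathcal V$ are values of explicit polynomials of degree $O(T)$, with coefficients of size $k^{O(T)}$, at arguments of size $k^{O(1)}$. This gives the bound on $U$ and the claims about running time. ∎

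### 3.4 Proof of the bound (2)

Let $Y^*=\Pi^*AX^*$ and $\Delta=\widehat Y_{\sf LS}-Y^*$. Optimality gives $\|\Delta\|_F^2\le2\langle\Delta,W\rangle$. For one of the at most $n^{n_0}$ allowed permutations $\Pi$, the matrix $\Delta$ lies in the span of $Y^*$ and the matrices $\Pi AX$. This span has dimension at most $dm+1$.

Hence $\|\Delta\|_F^2/4$ is at most the maximum of $n^{n_0}$ chi-squared variables, each with at most $dm+1$ degrees of freedom. Since $\mathbb Ee^{\chi^2_r/4}=2^{r/2}$, this maximum has expectation $O(dm+n_0\log n)$. ∎

## 4 Discussion

Two limitations of these results suggest further questions.

### 4.1 Larger numbers of responses

Theorem 1 is sharp for $m\le M$, and condition (3) keeps $M$ below a small power of $d$. For larger $m\le n$, a gap remains between our lower bound $M/m$ and the rate $\min\{1,d/m\}$ of singular value thresholding. In addition, the exponent $\varepsilon$ in Corollary 2 depends on the running time of the estimator. Both restrictions come from Lemma 1, where the probability of a flag decays slowly as the number of features grows.

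### 4.2 Structure of the hard instances

Our designs are built for the reduction, and the few signal rows in $P$ have entries as large as $2^{\mathrm{polylog}\,n}$. The bound (2) is insensitive to both features. We do not prove hardness for Gaussian designs, for bounded signal-to-noise ratio, or for estimators allowed unlimited preprocessing of $A$. Theorem 1 shows that, under the stated assumptions, some restriction of the model is necessary for efficient denoising. Finding the weakest sufficient one is open.

## References

[ABX08] B. Applebaum, B. Barak and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS, 2008.

[AW17] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.

[BDT24] R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[BKW03] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50(4), 2003.

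[BRST21] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.

[Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.

[DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.

[GVV24] A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645.

[GWX26] S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

[HSS17] D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. NeurIPS, 2017.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM* 41(1), 1994.

[Li25] Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097.

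[NSX26] X. Niu, T. Schramm and J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

[PWC17] A. Pananjady, M. J. Wainwright and T. A. Courtade. Denoising linear models with permuted data. ISIT, 2017. arXiv:1704.07461.

[PWC18] A. Pananjady, M. J. Wainwright and T. A. Courtade. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Trans. Inform. Theory* 64(5), 2018.

[SB19] M. Slawski and E. Ben-David. Linear regression with sparsely permuted data. *Electron. J. Stat.* 13(1), 2019.

[Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.

[YZ16] Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO, 2016.

[ZWJ14] Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.
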